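# Learning Latent Variables in Graphical Models at Every Condition Number, with Optimally Many Gradient Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani and Hegde gave linearly convergent algorithms for estimating the rank-$r$ part $L^*$ of a $p\times p$ Gaussian precision matrix $S^*+L^*$ when $S^*$ is known. Their guarantee needs $S^*$ to be close to a multiple of the identity and $L^*$ to be small. We remove both restrictions. For every positive definite $S^*$ and every admissible $L^*$, our proper learning algorithm attains the minimax relative error $O(\sqrt{rp/n})$ from $n$ samples. It uses $O(r\log(p/r)+r\log\kappa/\log(n/p))$ products of the sample covariance with a vector, where $\kappa$ measures the size of $L^*$ relative to $S^*$. We prove that this count, capped at $p$, is optimal among all adaptive randomized algorithms, and we find its leading constant in two asymptotic regimes. Given the individual samples, a variant makes a number of passes over the data that is independent of $\kappa$.

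## 1 Introduction

### 1.1 Setup

Hidden variables add a low-rank term to the precision matrix of a Gaussian graphical model [CPW12]. We observe independent $X_1,\dots,X_n\sim\mathcal N(0,\Sigma^*)$ in $\mathbb R^p$, where
$$\Theta^*=(\Sigma^*)^{-1}=S^*+L^*,\qquad \operatorname{rank}L^*\le r .$$
As in Soltani and Hegde [SH17a], the matrix $S^*\succ0$ is given and the task is to estimate $L^*$. With $C=\frac1n\sum_iX_iX_i^T$, the negative log-likelihood is
$$F(L)=-\log\det(S^*+L)+\langle S^*+L,C\rangle .$$

The main result of [SH17a] concerns two projected gradient methods, EP-LVM and AP-LVM. For $L^*\succeq0$, both converge linearly to Frobenius error $O(\sqrt{rp/n})$, and the second takes time $\widetilde O(p^2r)$. The hypotheses under which they are shown to contract imply
$$\lambda_{\max}(S^*)+(1+\sqrt r)\|L^*\|_2\le1.16\,\lambda_{\min}(S^*).\tag{1}$$
This excludes both strong edges and strong latent effects. We ask whether (1) can be dropped, and at what cost.

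We measure error in the affine-invariant norm
$$\|\Delta\|_{\Theta^*}=\|(\Theta^*)^{-1/2}\Delta(\Theta^*)^{-1/2}\|_F .$$
It controls the Frobenius error through $\|\Delta\|_F\le\|\Theta^*\|_2\|\Delta\|_{\Theta^*}$. The only spectral quantity in our iteration counts is an upper bound
$$\kappa\ge\max\{1,\lambda_{\max}((S^*)^{-1}\Theta^*)\}.$$
Under (1) we may take $\kappa=1.16$. When $L^*\preceq0$, which is the sign produced by marginalization, we may take $\kappa=1$.

Besides running time, we count products $v\mapsto Cv$. Since $\nabla F(L)v=Cv-(S^*+L)^{-1}v$, this is the same as counting products of a gradient with a vector.

### 1.2 Our contributions

We analyze a Chebyshev-filtered algorithm, CF-LVM.

**Linear convergence without spectral assumptions.** Theorem 1 holds for all $S^*\succ0$ and all $L^*$ with $\Theta^*\succ0$. It needs no eigengap or sign condition. The error term involving $\kappa$ contracts by about $\sqrt{p/n}$ per iteration.

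**Sample efficiency and proper learning.** The final error is at most an absolute constant times $\sqrt{rp/n}$. The estimate has rank at most $r$, and it is positive semidefinite if $L^*$ is.

**Running time.** Starting from raw samples, a variant takes time $O(npr\log(p/r)+p^2r\log\kappa)$. It never forms $C$ and never inverts or factors $S^*$ (Theorem 3).

**Optimality.** Theorem 4 determines, up to constants, how many products are needed at each accuracy down to the minimax rate. It also gives the leading constant in two regimes.

| Method | Restriction | Working rank | Products with $C$ |
|---|---|---|---|
| EP-LVM [SH17a] | (1) | $r$ | $p$ |
| AP-LVM [SH17a] | (1) | $O(r)$ | $O(r\log p)$ per iteration |
| MAPLE [SH17b] | restricted condition number $M/m$ | $\gtrsim(M/m)^4r$ | $\mathrm{poly}(M/m)\,\widetilde O(r)$ |
| Full eigendecomposition | none | $p$ | $p$ |
| **CF-LVM** | **none** | $\le2r$ | $O\big(r\log\frac pr+\frac{r\log\kappa}{\log(n/p)}\big)$ in total |
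| **Lower bound** | | any | the same order, capped at $p$ |

*Table 1. Cost of reaching the statistical error.*

All operation counts assume exact arithmetic. The paper is theoretical and reports no experiments.

### 1.3 Techniques

After whitening by $S^*$, all but $r$ eigenvalues of the sample covariance $A$ are close to one. The others can be as small as $1/\kappa$, so an additive low-rank approximation guarantee does not give a relative guarantee for the inverse. We show that the relative error of the estimate built from a subspace is controlled by $\|(A^{1/2}-A^{-1/2})P^\perp\|_2$, where $P^\perp$ projects onto the complement of that subspace. One Chebyshev filter makes this small at all eigenvalue scales.

For the lower bound we plant a random $L^*$ and track an $r\times r$ matrix that measures the overlap between the queries and the planted subspace. Our main step is a change of measure. It shrinks the part of a planted direction that the algorithm has seen, while increasing the strength of that direction. The exponential factors in the Wishart likelihood then cancel exactly. One inequality thus covers both the initial search for the subspace and its later refinement.

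## 2 Relation to Prior Work

The sparse-plus-low-rank model and its convex estimator are due to Chandrasekaran, Parrilo and Willsky [CPW12]. The closest successor to [SH17a] is MAPLE [SH17b]. It allows any ratio $M/m$ of restricted smoothness to restricted convexity, but inflates the working rank by a factor of order $(M/m)^4$. Xu, Ma and Gu [XMG17] also estimate $S^*$, which we do not attempt. They assume bounded spectrum and spikiness, and their convergence rate depends on the extreme singular values of $L^*$.

It is known that likelihood problems of this type reduce to eigenvalue problems. See extreme components analysis [WAW03], residual component analysis [KL12], and the log-determinant truncation of [BA23]. Our whitening step is this reduction. Chebyshev subspace iteration with Rayleigh–Ritz extraction is also classical [Saa11]. We handle the random start as in [HMT11], and gap-free additive guarantees for block Krylov methods appear in [MM15]. Our addition is the relative-error analysis and the optimal iteration count that follows from it.

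The closest lower bound is that of Simchowitz, El Alaoui and Recht [SER18]. They prove that rank-$r$ PCA needs $\Omega(r\log p/\sqrt{\mathrm{gap}})$ products on deformed Wigner matrices, when $p$ is polynomially large in $r$ and $1/\mathrm{gap}$. We borrow their plan of appending the output to the queries and bounding the growth of a determinant. The behavior of a Wishart matrix under adaptive queries comes from [BHSW20, A+24]. Recent work gives worst-case lower bounds for linear systems [DEM26, Sha26] and low-rank approximation [Z+26]. Here the matrix must be a sample covariance from the model, and the target is the population parameter. Our bound gives the joint dependence on $n$, $r$, $\kappa$ and the accuracy, for ranks up to a constant fraction of $p$.

## 3 Preliminaries

The letters $c,c_0,c_1$ denote positive absolute constants, and $c$ may change from line to line. The upper bounds use the data only through the condition
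$$(1-\rho)^2\Sigma^*\preceq C\preceq(1+\rho)^2\Sigma^* .\tag{2}$$
For Gaussian samples, (2) holds with $\rho=(\sqrt p+x)/\sqrt n<1$ with probability at least $1-2e^{-x^2/2}$ [DS01, Theorem II.13]. Put $J=[(1-\rho)^2,(1+\rho)^2]$.

**Definition (Ritz estimate).** Given a subspace $\mathcal Y\subseteq\mathbb R^p$, choose a basis $(z_i)$ with $z_i^TS^*z_j=\delta_{ij}$ and $z_i^TS^*CS^*z_j=\mu_i\delta_{ij}$. Set
$$\operatorname{Ritz}(\mathcal Y)=\sum_{i:\ \mu_i\notin J}(\mu_i^{-1}-1)(S^*z_i)(S^*z_i)^T .$$
In factored form, this costs $\dim\mathcal Y$ products with $C$ and one eigenproblem of that size.

**Definition (Product complexity).** Fix $S^*,n,r,\kappa,\varepsilon$. An algorithm knows these parameters, chooses vectors $v$ adaptively and possibly at random, and receives $Cv$. It has no other access to the data. It outputs a symmetric $\widehat L$ of any rank. It *succeeds* if
$$\Pr\{\|\widehat L-L^*\|_{\Theta^*}\le\varepsilon\sqrt r\}\ge0.9$$
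for every $L^*$ of rank at most $r$ with $0\preceq L^*\preceq(\kappa-1)S^*$. Let $K^*$ be the smallest budget of products with which some algorithm succeeds.

## 4 Algorithms and Analysis

> **Algorithm 1: CF-LVM**
>
> **Input:** $S^*$, products with $C$, and parameters $r,\rho,t$.
>
> 1. Set $b=r+\lfloor r/\log(ep/r)\rfloor$ and $M=\big((1+\rho^2)I-CS^*\big)/(2\rho)$.
> 2. Draw $Y_0\in\mathbb R^{p\times b}$ with independent columns, either from $\mathcal N(0,(S^*)^{-1})$ (*model start*) or from $\mathcal N(0,C)$ (*sample start*).
> 3. Compute $Y_1=MY_0$ and $Y_{i+1}=2MY_i-Y_{i-1}$ for $1\le i<t$.
>
> **Output:** $L^t=\operatorname{Ritz}(\operatorname{range}Y_t)$.

The matrix $M$ is applied without being formed. The model start uses a factorization of $S^*$; the methods of [SH17a] likewise use $(S^*)^{-1}$. The sample start needs only Gaussian combinations of the $X_i$. Put $\nu=1/2$ for the model start and $\nu=1$ for the sample start. All proofs are in the appendix.

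**Theorem 1 (Linear convergence).** *Let $S^*\succ0$, and let $L^*$ be symmetric of rank at most $r\le p/2$ with $\Theta^*\succ0$. Suppose (2) holds with $0<\rho\le1/4$. For $\delta\in(0,1)$ put $\Gamma=\delta^{-2}\sqrt{p/r}\,\log(ep/r)$. With probability at least $1-\delta$ over $Y_0$, for all $t\ge1$ and all $\varepsilon\in[2\rho,1/2]$,*
$$\|L^t-L^*\|_{\Theta^*}\le c\sqrt r\,\eta_t(1+\eta_t),\qquad \eta_t=\varepsilon+\Gamma\varepsilon(\rho/\varepsilon)^t+\Gamma\kappa^\nu\rho^t .$$
*Moreover, $L^t$ has no more positive eigenvalues, and no more negative eigenvalues, than $L^*$.*

The parameter $\varepsilon$ appears only in the analysis. Taking $\varepsilon=2\rho$ gives the following.

**Corollary 2.** *For Gaussian samples let $\rho=(\sqrt p+x)/\sqrt n\le1/4$. With probability at least $1-\delta-2e^{-x^2/2}$,*
$$\|L^t-L^*\|_{\Theta^*}\le c\sqrt r\,\rho\qquad\text{for all }t\ge T:=\max\Big\{\log_2\Gamma,\ 1+\frac{\log(\Gamma\kappa^\nu)}{\log(1/\rho)}\Big\}.$$

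**Sample complexity.** Relative error $\vartheta\le1$ needs $n=O(pr/\vartheta^2)$ samples, whatever $S^*$ and $L^*$ are. The Frobenius error is $O(\|\Theta^*\|_2\sqrt{rp/n})$, which recovers the rate of [SH17a] under (1).

**Time complexity.** An iteration costs $O(p^2r)$ when $C$ is stored. For fixed $\delta$ and $x$,
$$T=O\Big(\log\frac pr+\frac{\log\kappa}{\log(n/p)}\Big).$$
Under (1), or whenever $L^*\preceq0$, all the iterations together cost $O(p^2r\log(p/r))$. This is within the bound for a single iteration of AP-LVM.

When the samples are available, the work that depends on $\kappa$ can be done on $O(p)$ of them.

**Theorem 3 (Running time from raw samples).** *Let $S^*,L^*$ be as in Theorem 1, let $\kappa$ be given, and suppose we have $n\ge16(\sqrt p+3)^2$ Gaussian samples. There is an algorithm that runs in time*
$$O\big(npr\log(p/r)+p^2r\log\kappa\big),$$
*makes $O(\log(p/r))$ passes over the full sample, and uses $S^*$ only through products. With probability at least $0.9$, its output satisfies $\|\widehat L-L^*\|_{\Theta^*}\le c\sqrt{rp/n}$ and the eigenvalue counts of Theorem 1.*

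For methods that see only products with $C$, the dependence on $\kappa$ cannot be avoided. Define
$$\Psi_1=\frac{\log(p/r)}{\log(\varepsilon^2n/p)},\qquad\Psi_2=\frac{\log(\kappa p/r)}{\log(n/p)},\qquad\Psi=\max\{\Psi_1,\Psi_2\}.$$

**Theorem 4 (Optimality).** *There is an absolute constant $c_0$ such that the following holds for every $S^*\succ0$, $\kappa\ge2$, $1\le r\le p/c_0$ and $0<\varepsilon\le1/c_0$.*

*(a) If $\varepsilon\le c_0^{-1}\sqrt{p/n}$, no estimator succeeds, even with full access to the samples.*

*(b) If $\varepsilon\ge c_0\sqrt{p/n}$, then, with absolute implied constants,*
$$K^*\asymp\min\{p,\ r(1+\Psi)\}.$$

*(c) Consider a sequence of parameters as in (b) with $\Psi\to\infty$ and $r\Psi/p\to0$. Suppose that either*

- *(i) $\varepsilon\to0$ and $\varepsilon^2n/p\to\infty$, or*
- *(ii) $100\varepsilon^2r<1$ and $\Psi_2/\log p\to\infty$.*

*Then $K^*=(1+o(1))\,r\Psi$, and CF-LVM with the model start attains this.*

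Part (a) is a standard Fano bound, included to show that (b) reaches the minimax rate. Taking $\varepsilon=c_0\sqrt{p/n}$ in (b) gives the last row of Table 1. Case (ii) allows $n/p$ to stay bounded. In that regime it shows that the contraction factor $\sqrt{p/n}$ per $r$ products cannot be improved even by a constant factor.

## Appendix

We work in whitened coordinates, replacing each $X_i$ by $(S^*)^{1/2}X_i$ and each $Y_i$ by $(S^*)^{1/2}Y_i$. Then $S^*$ becomes $I$, and $C$ becomes $A=(S^*)^{1/2}C(S^*)^{1/2}$. Each matrix $L$ becomes $(S^*)^{-1/2}L(S^*)^{-1/2}$. This preserves the loss, condition (2), the Ritz estimate, eigenvalue signs and the number of products. We write $\Theta=I+L^*$ for the whitened precision matrix.

Suppose $L^*$ has $r_+$ positive and $r_-$ negative eigenvalues. By (2) and the Courant–Fischer theorem, $A$ has at most $r_+$ eigenvalues below $J$ and at most $r_-$ above $J$. For $\rho\le1/4$ we also have $\lambda_{\min}(A)\ge1/(2\kappa)$. Define
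$$h(a)=\frac{a-1}{\sqrt a},\qquad g(a)=\max\{|h(a)|,|a-1|\}.$$

### A.1 Proof of Theorem 1

**Lemma 5.** *Assume (2) with $\rho\le1/4$. Let $P^\perp$ project onto the orthogonal complement of a subspace $\mathcal Y$, and let $\eta=\|h(A)P^\perp\|_2$. Then $L=\operatorname{Ritz}(\mathcal Y)$ has at most $r_+$ positive and $r_-$ negative eigenvalues, and*
$$\|L-L^*\|_\Theta\le c\sqrt r(\rho+\eta)(1+\eta).$$

*Proof.* Let $Q$ and $Q_\perp$ be orthonormal bases of $\mathcal Y$ and its complement. The $\mu_i$ are the eigenvalues of $B=Q^TAQ$, so Cauchy interlacing gives the first claim.

Put $\Theta_Q=QB^{-1}Q^T+Q_\perp Q_\perp^T$, $O_1=A^{1/2}QB^{-1/2}$ and $Z=A^{1/2}Q_\perp$. Take the polar decomposition $G:=A^{-1/2}Q_\perp=O_2R$, with $R\succ0$. Since $O_1^TO_1=I$ and $O_1^TG=0$, the matrix $[O_1\ O_2]$ is orthogonal. Since $G^TZ=I$, we have $Z=O_2R^{-1}+O_1D$ for some $D$.

The inequality $|x^{-1}-1|\le|x^{-1}-x|$ for $x>0$ now gives
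$$\begin{aligned}(Z-O_2)^T(Z-O_2)&=(R^{-1}-I)^2+D^TD\\&\preceq(R^{-1}-R)^2+D^TD=(Z-G)^T(Z-G)\preceq\eta^2I .\end{aligned}$$
So $[O_1\ Z]$ is within $\eta$ of an orthogonal matrix. As $A^{1/2}\Theta_QA^{1/2}=[O_1\ Z][O_1\ Z]^T$, it follows that
$$(1-\eta)_+^2A^{-1}\preceq\Theta_Q\preceq(1+\eta)^2A^{-1}.$$

The matrix $I+L$ is obtained from $\Theta_Q$ by multiplying some eigenvalues by numbers in $J$. Together with (2), this yields
$$(1-\eta)_+^2\Big(\frac{1-\rho}{1+\rho}\Big)^2\Theta\preceq I+L\preceq(1+\eta)^2\Big(\frac{1+\rho}{1-\rho}\Big)^2\Theta .$$
Hence $\Theta^{-1/2}(L-L^*)\Theta^{-1/2}$ has spectral norm at most $c(\rho+\eta)(1+\eta)$. Its rank is at most $2r$. ∎

**Lemma 6.** *In the setting of Theorem 1, let $P_t^\perp$ project onto $(\operatorname{range}Y_t)^\perp$. With probability at least $1-\delta$, for all $t\ge1$, $\varepsilon\in[2\rho,1/2]$ and real $k\ge1$,*
$$\big\|g(A)\,\mathbf 1\{A\ge\tfrac1{2k}\}\,P_t^\perp\big\|_2\le c\big(\varepsilon+\Gamma\varepsilon(\rho/\varepsilon)^t+\Gamma k^\nu\rho^t\big),$$
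*where $\mathbf 1\{\cdot\}$ denotes a spectral projector.*

*Proof.* We have $Y_t=q_t(A)\Omega$, where $\Omega$ is a standard Gaussian $p\times b$ matrix and
$$q_t(a)=a^{\nu-1/2}\,T_t\Big(\frac{1+\rho^2-a}{2\rho}\Big).$$
Here $T_t$ is the Chebyshev polynomial of the first kind, so $|q_t|\le5/4$ on $J$.

Let $E_1$ consist of $r$ orthonormal eigenvectors of $A$, including all those with eigenvalue outside $J$. Let $E_2$ consist of the rest, and put $\Omega_i=E_i^T\Omega$. By [HMT11, Proposition A.3], for $x\ge1$,
$$\Pr\Big\{\|\Omega_1^\dagger\|_2\ge\frac{xe\sqrt b}{b-r+1}\Big\}\le\frac1x .$$
(When $r=1$ we have $b=1$, and this follows from the bound on the normal density.) Also $\mathbb E\|\Omega\|_2\le2\sqrt p$, $b\le2r$ and $b-r+1\ge r/\log(ep/r)$. By Markov's inequality, $\|\Omega_2\Omega_1^\dagger\|_2\le c\Gamma$ with probability at least $1-\delta$.

Applying $P_t^\perp$ to $Y_t\Omega_1^\dagger=q_t(A)E_1+q_t(A)E_2\Omega_2\Omega_1^\dagger$ gives
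$$\|P_t^\perp q_t(A)E_1\|_2\le c\Gamma.\tag{3}$$

Each $a\notin J$ can be written uniquely as $a=(1-\theta)(1-\rho^2/\theta)$ with $|\theta|>\rho$. The argument of $T_t$ is then $(\theta/\rho+\rho/\theta)/2$, so $|T_t|\ge\frac12|\theta/\rho|^t$. Call such an $a$ *far* if $|\theta|>\varepsilon$.

Every eigenvalue that is not far satisfies $|a-1|\le\varepsilon+\rho^2/\varepsilon+\rho^2\le11\varepsilon/8$, and hence $g(a)\le3\varepsilon$. By (3), it remains to bound $g(a)/|q_t(a)|$ for far $a\ge1/(2k)$. For these, $|a-1|\le2|\theta|$.

If $\theta<-\varepsilon$, then $a>1$, and the ratio is at most $4\rho^t|\theta|^{1-t}\le4\varepsilon(\rho/\varepsilon)^t$.

If $\theta>\varepsilon$, then $\frac78(1-\theta)\le a\le1-\theta$, and the ratio is at most
$$5\rho^t\theta^{1-t}(1-\theta)^{-\nu}.$$
This function of $\theta$ is log-convex. Since $\varepsilon\le\theta\le\theta_1:=1-\frac1{2(k+t)}$, it suffices to check the two endpoints. At $\varepsilon$ the value is at most $10\varepsilon(\rho/\varepsilon)^t$. At $\theta_1$, Bernoulli's inequality gives $\theta_1^t\ge1/2$, so the value is at most $20(k^\nu+t)\rho^t$. Finally $t\rho^t\le\varepsilon(\rho/\varepsilon)^t$, because $t\varepsilon^{t-1}\le1$. ∎

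For $k=\kappa$, the spectral projector in Lemma 6 is the identity. Since $|h|\le g$, Lemma 5 now proves Theorem 1. ∎

### A.2 Proof of Theorem 3

Let $\rho=(\sqrt p+3)/\sqrt n$ and $\delta=0.02$. Let $A_1$ be the sample covariance of the first $\lceil16(\sqrt p+3)^2\rceil$ samples. The algorithm uses sample starts and has three steps.

1. Run the recurrence on this subsample, with parameter $1/4$, for $\lceil\log_2(\Gamma\kappa)\rceil$ iterations. Call the resulting range $\mathcal Y_1$.
2. Run it on the full sample, with parameter $\rho$, for $1+\lceil\log_2\Gamma\rceil$ iterations. Call the resulting range $\mathcal Y_2$.
3. Output $\operatorname{Ritz}(\mathcal Y)$, computed on the full sample, for $\mathcal Y=\mathcal Y_1+A\mathcal Y_1+\mathcal Y_2$.

In the original coordinates, multiplication by $A$ is multiplication by $CS^*$. An iteration costs $O(p^2r)$ in step 1 and $O(npr)$ in step 2, and step 3 costs $O(npr)$. This gives the stated time and number of passes.

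With probability at least $1-4e^{-9/2}-2\delta>0.9$, condition (2) and Lemma 6 hold for both runs. Apply Lemma 6 to the first run with $\varepsilon=1/2$ and $k=\kappa$. For $y\perp\mathcal Y_1$ it gives $\|h(A_1)y\|\le c\|y\|$. We have $a^{-1}\le h(a)^2+2$, and (2) gives $A^{-1}\preceq\frac{25}9A_1^{-1}$. So there is $c_1\ge1$ with
$$\|A^{-1/2}y\|\le c_1\|y\|\qquad\text{for all }y\perp\mathcal Y_1 .$$

Let $x\perp\mathcal Y$ be a unit vector. Then $(A-I)x\perp\mathcal Y_1$, and therefore $\|h(A)x\|\le c_1\|(A-I)x\|$. Split the spectrum of $A$ at $1/(4c_1^2)$. The lower part of $(A-I)x$ has norm at most $\|h(A)x\|/(2c_1)$. The upper part has norm at most $c\rho$, by Lemma 6 for the second run with $\varepsilon=2\rho$ and $k=2c_1^2$. Rearranging gives $\|h(A)x\|\le c\rho$, and Lemma 5 finishes the proof. ∎

### A.3 How much one product reveals

Let $W=nA$, with $n\ge p$. Consider a deterministic algorithm. By Gram–Schmidt and padding, we may assume its queries $v_1,v_2,\dots$ are orthonormal. Write $V_k=[v_1\cdots v_k]$ and
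$$\widetilde W_k=WV_k(V_k^TWV_k)^{-1}V_k^TW .$$
The first $k$ answers determine both $\widetilde W_k$ and $V_{k+1}$.

**Lemma 7.** *The law of the first $k$ answers under a precision matrix $\Theta\succ0$ has the following density with respect to their law under $I$:*
$$(\det\Theta)^{k/2}\det(V_k^T\Theta^{-1}V_k)^{-(n-k)/2}\exp\big(-\tfrac12\langle\Theta-I,\widetilde W_k\rangle\big).$$

*Proof.* Under $I$, the Schur complement of $W$ along a fixed unit vector $v$ is standard Wishart on $v^\perp$ with $n-1$ degrees of freedom, and is independent of $Wv$ [Mui82, Theorem 3.2.10]. Iterate this as in [BHSW20, A+24]. Given the first $k$ answers, $W-\widetilde W_k$ is then standard Wishart with $n-k$ degrees of freedom on the complement of the queries. Let $V_\perp$ be an orthonormal basis of that complement.

The likelihood ratio of the whole matrix $W$ is $(\det\Theta)^{n/2}e^{-\langle\Theta-I,W\rangle/2}$. By the Wishart Laplace transform, its conditional expectation given the answers is
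$$(\det\Theta)^{n/2}\,e^{-\langle\Theta-I,\widetilde W_k\rangle/2}\det(V_\perp^T\Theta V_\perp)^{-(n-k)/2}.$$
Now use the identity $\det(V_\perp^T\Theta V_\perp)=\det\Theta\cdot\det(V_k^T\Theta^{-1}V_k)$. ∎

From now on, $U$ is a uniformly random $p\times r$ matrix with orthonormal columns. For $\lambda>0$ set
$$\Theta=I+\lambda UU^T,\qquad\theta=\frac\lambda{1+\lambda},\qquad s=\frac{\theta^2n}p .$$
Then $\Theta^{-1}=I-\theta UU^T$. We measure progress by $\Phi_0=0$ and
$$\Phi_k=U^TV_k(V_k^T\Theta^{-1}V_k)^{-1}V_k^TU=H_k(I-\theta H_k)^{-1},\qquad H_k=U^TV_kV_k^TU .$$
Equivalently, $\Phi_k=(1+\lambda)U^T\Pi_kU$, where $\Pi_k$ projects onto the range of $\Theta^{-1/2}V_k$. So $0\preceq\Phi_k\preceq(1+\lambda)I$, and $\Phi_{k+1}-\Phi_k$ is positive semidefinite of rank at most one.

**Lemma 8.** *Let $s\ge2$, $r\le N\le p/8$ and $0<\alpha\le1$. For a suitable absolute constant $c$, put*
$$\tau=\frac{N+r\log(s(1+\lambda)p/r)}p,\qquad\beta=\frac{c\tau}\alpha .$$
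*Then, with probability at least $0.9$,*
$$\log\det(I+\Phi_N/\beta)\le N(\log s+2\alpha+\beta).$$

*Proof.* **Step 1: one direction.** Fix a unit vector $w\in\mathbb R^r$, an index $0\le k<N$ and $\zeta\in(0,1]$. Write $\phi_i=w^T\Phi_iw$ and $d=(p-r-2N-1)/2$. We claim that
$$\mathbb E\Big[\Big(1+\frac{\zeta\phi_{k+1}}{1+\zeta}\Big)^{d}e^{-ps\zeta\phi_k/2}\Big]\le2^N.\tag{4}$$

Let $u=Uw$, and condition on $U(I-ww^T)$. This fixes $\Theta_0=\Theta-\lambda uu^T$. The vector $u$ is then uniform on the unit sphere of a subspace $\mathcal E$ of dimension $p-r+1$, on which $\Theta_0$ is the identity.

As a function of the first $k$ answers, choose a subspace $\mathcal F\subseteq\mathcal E$ of dimension $2N$ that contains the projections onto $\mathcal E$ of
$$v_1,\dots,v_{k+1},\ Wv_1,\dots,Wv_k .$$
Let $f$ be the projection of $u$ onto $\mathcal F$. Then $V_{k+1}^Tu=V_{k+1}^Tf$ and $u^T\widetilde W_ku=f^T\widetilde W_kf$. For $i\le k+1$ put
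$$a_i(f)=f^TV_i(V_i^T\Theta_0^{-1}V_i)^{-1}V_i^Tf .$$
Since $\Theta_0^{1/2}f=f$, this is the squared norm of a projection of $f$, so $a_i(f)\le\|f\|^2$. The Sherman–Morrison formula gives
$$\phi_i=\frac{a_i(f)}{1-\theta a_i(f)}\le\frac{\|f\|^2}{1-\|f\|^2}.\tag{5}$$

Consider the same experiment with precision matrix $\Theta_0+\mu uu^T$, for any $\mu>0$. As reference measure, take the law of the answers under $\Theta_0$, followed by Lebesgue measure on the unit ball of $\mathcal F$. The projection of a uniform unit vector of $\mathcal E$ onto a fixed $2N$-dimensional subspace has density proportional to $(1-\|f\|^2)^d$. By Lemma 7 and the matrix determinant lemma, the answers and $f$ therefore have joint density
$$\pi_\mu(f)=z_0(1-\|f\|^2)^d(1+\mu)^{k/2}\Big(1-\frac{\mu\,a_k(f)}{1+\mu}\Big)^{-(n-k)/2}e^{-\mu f^T\widetilde W_kf/2},$$
where $z_0$ depends only on the dimensions.

Choose $\mu=(1+\zeta)\lambda$ and $f'=f/\sqrt{1+\zeta}$. Changing variables in $\mathcal F$ gives
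$$\mathbb E\big[\pi_\mu(f')/\pi_\lambda(f)\big]\le(1+\zeta)^N\le2^N .$$
In this ratio the exponential factors cancel, and $(1+\mu)^{k/2}\ge(1+\lambda)^{k/2}$. For the two remaining factors, (5) gives
$$\frac{1-\|f'\|^2}{1-\|f\|^2}\ge1+\frac{\zeta\phi_{k+1}}{1+\zeta}$$
and
$$\frac{1-\mu a_k(f')/(1+\mu)}{1-\theta a_k(f)}=1+\Big(\theta-\frac\lambda{1+\mu}\Big)\phi_k\le1+\zeta\theta^2\phi_k .$$
Since $n\theta^2=ps$, this proves (4).

**Step 2: all directions.** Let $w$ range over a net of the unit sphere with mesh $\xi=r/(ps(1+\lambda))$ and size at most $(3/\xi)^r$. Let $\zeta$ range over $\alpha2^{-i}$ for $0\le i\le\lceil\log_2(1+s(1+\lambda))\rceil$. There are at most $e^{cp\tau}$ triples $(w,k,\zeta)$. By (4), Markov's inequality and a union bound, with probability at least $0.9$ all of them satisfy
$$d\log\Big(1+\frac{\zeta\phi_{k+1}}{1+\zeta}\Big)\le\frac p2\,s\zeta\phi_k+cp\tau .$$

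For each $(w,k)$, use a value of $\zeta$ with $\alpha/2\le\zeta(1+s\phi_k)\le\alpha$. Since $2d\ge p-4N$, we have $p/(2d)\le\min\{2,1+8\tau\}$. The logarithm above is therefore at most $s\zeta\phi_k+c_1\tau$. Using $e^x-1\le xe^x$, we get
$$\begin{aligned}\phi_{k+1}&\le e^{2\alpha+c_1\tau}\Big(s\phi_k+\frac{2c_1\tau}\alpha(1+s\phi_k)\Big)\\&\le e^{2\alpha+3c_1\tau/\alpha}\Big(s\phi_k+\frac{2c_1\tau}\alpha\Big).\end{aligned}$$

Moving from an arbitrary unit vector to its nearest net point changes each $\phi_i$ by at most $2(1+\lambda)\xi\le2\tau/s$. Set $\beta=3(c_1+1)\tau/\alpha$. Then $\phi_{k+1}\le e^{2\alpha+\beta}(s\phi_k+\beta)$ for every unit $w$. Because $s\ge2$, this implies
$$\Phi_{k+1}+\beta I\preceq s\,e^{2\alpha+\beta}(\Phi_k+\beta I).$$
The matrices $\Phi_{k+1}+\beta I$ and $\Phi_k+\beta I$ differ by rank at most one, so at most one of their generalized eigenvalues differs from $1$. The ratio of their determinants is thus at most $se^{2\alpha+\beta}$. Multiplying over $k<N$ proves the lemma. ∎

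### A.4 Proof of Theorem 4

**Upper bounds.** Take $\rho=(\sqrt p+3)/\sqrt n$, $\delta=0.05$ and the model start. Apply Theorem 1 with $\varepsilon'=\varepsilon/c_1$ in place of $\varepsilon$, for a large constant $c_1$. If $c_0$ is large enough, then $\varepsilon'\in[2\rho,1/2]$. For
$$t=\Big\lceil\max\Big\{\frac{\log\Gamma}{\log(\varepsilon'/\rho)},\ 1+\frac{\log(\Gamma\sqrt\kappa)}{\log(1/\rho)}\Big\}\Big\rceil$$
we have $\eta_t\le3\varepsilon'$, so the algorithm succeeds. It uses at most $b(t+1)=O(r(1+\Psi))$ products. Alternatively, $\operatorname{Ritz}(\mathbb R^p)$ uses $p$ products and succeeds by Lemma 5.

In (c) we have $p/r\to\infty$. Hence $b\sim r$, $2\log\Gamma\sim\log(p/r)$ and $2\log(1/\rho)\sim\log(n/p)$. In case (i), also $2\log(\varepsilon'/\rho)\sim\log(\varepsilon^2n/p)$. In case (ii), the first entry of the maximum is $O(\log p)=o(\Psi)$. In both cases $b(t+1)\le(1+o(1))r\Psi$.

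**The main lower bound.** Suppose an algorithm succeeds with $K$ products. Take $\lambda\le\kappa-1$ such that $s\ge2$ and $j:=\lfloor25\varepsilon^2r/\theta^2\rfloor\le r/2$. Draw $L^*=\lambda UU^T$. By averaging, we can fix the algorithm's random seed so that it meets the error bound with probability at least $0.9$ under this prior.

Append $r+j$ queries so that the query span contains the top $r+j$ eigenvectors of $\widehat\Theta=I+\widehat L$. The total number of queries is $N=K+r+j$. Put
$$\Lambda=\log\big((1+\lambda)p/r\big),\qquad\psi=\Lambda/\log s,$$
and suppose for now that $N\le\min\{p/8,r\psi\}$.

When the error bound holds, at most $j$ eigenvalues of $\Theta^{-1/2}(\widehat\Theta-\Theta)\Theta^{-1/2}$ exceed $\theta/5$ in modulus. So on a subspace $\mathcal G$ of codimension at most $j$,
$$|x^T(\widehat\Theta-\Theta)x|\le(\theta/5)\,x^T\Theta x .$$
Restricting to $\mathcal G\cap\ker U^T$ shows that at most $r+j$ eigenvalues of $\widehat\Theta$ exceed $1+\theta/5$. Every unit $x\in\mathcal G$ orthogonal to all $N$ queries therefore satisfies
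$$(1-\theta/5)(1+\lambda\|U^Tx\|^2)\le1+\theta/5,\qquad\text{so}\qquad\|U^Tx\|^2\le\frac1{2(1+\lambda)} .$$
Thus $I-H_N$ has at least $r-j$ eigenvalues that are at most $1/(2(1+\lambda))$. The corresponding eigenvalues of $\Phi_N$ are at least $(1+\lambda)/3$.

This event intersects the event of Lemma 8, so
$$(r-j)\log\frac{1+\lambda}{3\beta}\le N(\log s+2\alpha+\beta).$$
From $r\le N\le r\psi$ we get $\log s\le\Lambda$ and $N\le2r\Lambda$. Hence $\tau\le4r\Lambda/p$ and $\beta\le cr\Lambda/(\alpha p)$. Substitute this bound and use $2\alpha\le3\alpha\log s$. For every $\alpha\in(0,1]$ we obtain
$$K+2r\ge\min\Big\{\frac p8,\ \Big(1-\frac jr\Big)\Big(1-\frac{\log(c\Lambda/\alpha)}\Lambda\Big)\frac{r\psi}{1+3\alpha+cr\psi/(\alpha p)}\Big\}.\tag{6}$$
If $N>\min\{p/8,r\psi\}$, then (6) holds trivially.

The last fraction in (6) increases with $\psi$, and $\Lambda\ge\log(p/r)$. We use two choices of $\lambda$. Both are admissible when $c_0$ is large.

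- *Strong latent effects:* $\lambda=\kappa-1$. Then $\theta\ge1/2$, $\psi\ge\Psi_2$ and $j\le100\varepsilon^2r$.
- *Weak latent effects:* $\theta=m\varepsilon$ with $10\le m\le1/(2\varepsilon)$. Then $\lambda\le1$, $j\le25r/m^2$ and $\psi\ge\log(p/r)/\log(m^2\varepsilon^2n/p)$.

**Part (c).** Let $\alpha\to0$ so slowly that $\log(1/\alpha)=o(\log(p/r))$ and $r\Psi/(\alpha p)\to0$.

In case (i), let $m\to\infty$ so slowly that $m\varepsilon\le1/2$ and $\log m=o(\log(\varepsilon^2n/p))$. Both choices then have $j/r\to0$. In case (ii), eventually $\Psi=\Psi_2$, and the strong choice has $j=0$.

In either case (6) gives $K+2r\ge(1-o(1))r\Psi$. Since $\Psi\to\infty$, this proves (c).

**Part (b).** With $\alpha=1$, $m=10$ and $c_0$ large, (6) gives $K+2r\ge\min\{p,r\Psi\}/c$. It remains to show that $K\ge r/10$.

Use the prior with $\lambda=4\varepsilon$, again with a fixed seed. Let $\widehat P$ be a rank-$r$ orthogonal projector nearest to $\widehat L/\lambda$ in Frobenius norm. When the error bound holds, $\|\widehat L-\lambda UU^T\|_F\le2\varepsilon\sqrt r$. Then $\|\widehat P-UU^T\|_F\le\sqrt r$, which means
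$$\operatorname{tr}(\widehat PUU^T)\ge r/2.\tag{7}$$

By Lemma 7, the posterior law of $U$ is invariant under all orthogonal maps that fix the columns of $V_K$ and $WV_K$. These columns span at most $2K$ dimensions. The posterior mean of $UU^T$ is therefore block diagonal with respect to their span. It is at most $I$ on the span, and it is a scalar at most $r/(p-2K)$ on the complement. If $K\le r/10$ and $r\le p/10$, then
$$\mathbb E\operatorname{tr}(\widehat PUU^T)\le2K+\frac{r^2}{p-2K}<0.45\,r .$$
This contradicts the fact that (7) has probability at least $0.9$.

**Part (a).** Keep $\lambda=4\varepsilon$. For a fixed rank-$r$ projector $P$, the function $U\mapsto\|PU\|_F$ is $1$-Lipschitz, with mean at most $r/\sqrt p\le\sqrt{r/10}$. A $1$-Lipschitz function on $SO(p)$ exceeds its mean by $x$ with probability at most $2e^{-px^2/c}$ [Ver18, Section 5.2]. So for fixed $\widehat P$, the prior probability of (7) is at most $q=2e^{-pr/c}$.

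The mutual information $\mathcal I$ between $U$ and the sample satisfies
$$\mathcal I\le n\,\mathrm{KL}\big(\mathcal N(0,\Theta^{-1})\,\|\,\mathcal N(0,I)\big)=\frac{nr}2\big(\log(1+\lambda)-\theta\big)\le\frac{nr\lambda^2}4\le\frac{4pr}{c_0^2}.$$
By Fano's inequality [DW13], any estimator achieves (7) with probability at most $(\mathcal I+\log2)/\log(1/q)$. Since $pr\ge c_0$, this is below $0.9$ when $c_0$ is large. ∎
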